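\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\bL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[The price of a single barrier]{The price of a single barrier in the control of reflected Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Brownian motion with constant drift and variance is reflected, free of cost, at the origin. Pushing it downwards earns a discounted marginal yield that vanishes near the origin and is bounded, continuous, increasing, and concave on its support. Jonsson found an example in which the optimal policy has two bands and beats a barrier by less than $0.01\,\%$. We determine how far both features can go. For every such yield and all parameter values, one explicit barrier earns at least the fraction $0.8871\ldots$ of the optimal value from every initial state, and no larger universal fraction is possible. For the barrier selected by the classical method the sharp fraction is $0.8125\ldots$, and we find its exact worst case for each choice of parameters. If the drift is positive, the optimal action region can have any finite number of components, or infinitely many, and the worst-case relative loss from using at most $n$ bands has exact order $n^{-2}$.
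\end{abstract}
\maketitle

\section{Introduction}

This paper measures what is lost when a reflected Brownian motion is controlled with one threshold instead of optimally. The state is
\begin{equation}\label{eq:X}
X_t=x+\mu t+\sigma W_t-\xi_t+L_t,\qquad t\ge0,
\end{equation}
where $W$ is a standard Brownian motion, $\xi$ is a non-decreasing control, and $L$ reflects $X$ at the origin. One may think of $X$ as the level of a reservoir and of $\xi$ as cumulative extraction \cite{Zei04}. A unit withdrawn at level $y$ earns $\eta(y)$, where $\eta$ is zero near the origin and increasing and concave from there on. The aim is to maximize expected earnings, discounted at a rate $r>0$.

The natural candidates are the barrier policies, which remove everything in excess of a fixed level. Following a conjecture of Liu et al.\ \cite{LLS03}, Jonsson \cite{Jon23} gave a numerically verified example in which none of them is optimal: the action region consists of two intervals, or \emph{bands}. The example raises two questions. The first is how complicated the solution can be. Jonsson reports finding no yield for which the smooth fit equation has more than three roots \cite[Remark 2]{Jon23}. The second is whether the complication matters. The gain from the second band is below $0.01\,\%$ in his example, and he suggests that extra thresholds are worth little in practice \cite[\S1 and Remark 5]{Jon23}.

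We answer both questions for the whole class of yields. Whenever $\mu>0$, any number of bands may be needed, and they can be placed at will below an explicit level. Nevertheless, one threshold always secures $88.71\ldots\%$ of the optimal value, simultaneously for all initial states. This figure is sharp, so the unavoidable loss can be a thousand times larger than in the known example. The right threshold need not be the one given by the usual recipe, whose sharp guarantee is $81.25\ldots\%$. Additional bands reduce the worst-case loss quadratically.

The difficulty is that the comparison is with an optimum that may have infinitely many bands. We handle this by a change of variable. On each interval of inaction, the value function is a multiple of a translate of one fixed function. Concavity of the yield forces different intervals to use disjoint arcs of that function. The gains from all the bands therefore fit inside a single explicit area, which reduces the problem to inequalities in a few real variables.

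Section~\ref{s:problem} states the problem and the results. Section~\ref{s:value} constructs the value function and Section~\ref{s:barrier} compares it with barrier policies. The proofs are completed in Sections~\ref{s:complete} and~\ref{s:bands}. Section~\ref{s:final} interprets the worst case.

\section{Problem formulation and statement of results}\label{s:problem}

\subsection{Problem formulation}
Fix $\mu\in\mathbb R$ and $\sigma,r>0$. An admissible control $\xi$ is adapted, right-continuous and non-decreasing, with $\xi_{0-}=0$ and $\Delta\xi_t\le X_{t-}$. Writing $\xi^c$ for its continuous part, we use the convention
\[
\int e^{-rt}f(X_t)\circ d\xi_t=\int_0^\infty e^{-rt}f(X_t)\,d\xi^c_t+\sum_{t\ge0}e^{-rt}\int_{X_t}^{X_{t-}}f(y)\,dy .
\]
The value of $\xi$ and the value function are
\[
V_\xi(x)=\E_x\int e^{-rt}\eta(X_t)\circ d\xi_t,\qquad V(x)=\sup_\xi V_\xi(x).
\]
A policy is called optimal if it attains $V(x)$ for every $x\ge0$. By a \emph{yield} we always mean a function with the following properties.

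\begin{assumption}\label{ass}
The function $\eta\colon[0,\infty)\to[0,\infty)$ is bounded, continuous, non-decreasing and not identically zero. For some $x^*>0$, it vanishes on $[0,x^*]$ and is concave on $[x^*,\infty)$.
\end{assumption}

Up to a constant factor, these are the non-zero continuous functions allowed in \cite{Jon23}.

Let $\gamma_\pm=(-\mu\pm\sqrt{\mu^2+2r\sigma^2})/\sigma^2$ and $q=-\gamma_-/\gamma_+$, so that $q>1$ exactly when $\mu>0$. From now on we measure levels in units of $1/\gamma_+$ and time in units of $2/(\sigma\gamma_+)^2$. This leaves ratios of values unchanged and gives $\sigma^2=2$, $\mu=q-1$ and $r=q$. Put
\begin{gather*}
\bL v=v''+(q-1)v'-qv,\\
\phi(y)=e^y+q^{-1}e^{-qy},\qquad \psi(y)=\phi'(y)=e^y-e^{-qy}.
\end{gather*}
Then $\bL\phi=\bL\psi=0$ and $\psi'>1$ on $[0,\infty)$. Both $\psi/\phi$ and $\psi/\psi'$ increase from $0$ to $1$ with positive derivative. The function $\psi''$ is increasing, and it is non-negative exactly on $[\beta,\infty)$, where
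\[
\beta=\frac{2(\log q)^+}{1+q}.
\]
Suppose that $q>1$. Since $(y\psi'-\psi)'=y\psi''$, the ratio $\psi(y)/y$ decreases up to some $\ell>\beta$ and increases afterwards. We have
\begin{equation}\label{eq:ell}
\ell=\frac{\psi(\ell)}{\psi'(\ell)}<1,\qquad m:=\min_{y>0}\frac{\psi(y)}{y}=\frac{\psi(\ell)}{\ell}<e .
\end{equation}

A \emph{band policy} with $n$ bands has an action region
\[
\cA=[b_1,\theta_1]\cup\dots\cup[b_{n-1},\theta_{n-1}]\cup[b_n,\infty),\qquad 0<b_1\le\theta_1<b_2\le\dots<b_n .
\]
From a point of the $i$th band the state is moved at once to $b_i$. From there, or from the waiting interval just below $b_i$, it is reflected downwards at $b_i$ until it reaches the next band below, if there is one. It\^o's formula, applied one stage at a time, identifies the value of the policy as the continuous function $v$ with
\begin{equation}\label{eq:band}
v'(0)=0,\quad \bL v=0\text{ off }\cA,\quad v'(b_i-)=\eta(b_i),\quad v'=\eta\text{ inside }\cA .
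\end{equation}
For $n=1$ we get the barrier policy at $b=b_1$, whose value is
\begin{equation}\label{eq:Vb}
V_b(x)=\frac{\eta(b)}{\psi(b)}\,\phi(x\wedge b)+\int_b^{x\vee b}\eta(y)\,dy .
\end{equation}
Throughout, $A$ is the maximum of $\eta/\psi$ on $(0,\infty)$ and $b^*$ is any point where it is attained. We call $b^*$ the \emph{classical barrier}. It maximizes $V_b(0)$, but need not maximize $V_b(x)$ for $x>b^*$.

\subsection{Prior results}
Sufficient conditions for a barrier to be optimal are given in \cite{SLG84} for constant yields and in \cite{Alv00,Fer19,JJZ08,Zei04} for state-dependent ones. Selecting the threshold by maximizing a ratio such as $\eta/\psi$ is the method of Alvarez \cite{Alv00}. Saarinen \cite{Saa26} has recently obtained necessary and sufficient conditions for general diffusions with unit yield. These results concern exact optimality and do not bound the loss when it fails.

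Band policies are familiar from dividend problems with jumps \cite{AM05,Ger69}. In that setting Cohen and Young \cite{CY21} prove that a barrier is asymptotically optimal in the diffusion limit. For the model \eqref{eq:X}, we know of no earlier quantitative comparison other than the example in \cite{Jon23}.

\subsection{The main results}
Let $k$ be the unique solution in $(1,\infty)$ of
\begin{equation}\label{eq:k}
\max_{0\le x\le1}\Bigl(e^x-\frac{ke}{2}x^2\Bigr)=k^2 .
\end{equation}
Thus $k=1.1272\ldots$ and $1/k=0.8871\ldots$. The proofs use only the bounds $1.127<k<1.128$.\footnote{The function $e^x-kex^2/2-k^2$ is decreasing in $k$ and concave in $x\in[0,1]$. For $k=1.127$ it exceeds $6\cdot10^{-4}$ at $x=0.587$. For $k=1.128$ it is below $-2\cdot10^{-3}$ at $x=0.586$, where its derivative has modulus less than $10^{-4}$.}

\begin{theorem}\label{t:main}
Let $\eta$ satisfy Assumption~\ref{ass}, and let $b^\dagger$ be the largest level at which $\eta/\psi\ge A/k$. Put $b=b^\dagger$ if $b^*<\beta\le b^\dagger$, and $b=b^*$ otherwise. Then
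\[
V_b(x)\ge V(x)/k\qquad\text{for all }x\ge0 .
\]
Conversely, for every $k'\in(1,k)$ there are parameters and a yield for which every barrier $b$ has $V_b(x)<V(x)/k'$ for some $x$.
\end{theorem}

\begin{theorem}\label{t:classical}
If $b^*\ge\beta$, and in particular if $\mu\le0$ or $x^*\ge\beta$, then the classical barrier is optimal. For each $q>1$, taking suprema over all yields,
\[
\sup_{\eta}\,\sup_{x\ge0}\frac{V(x)}{V_{b^*}(x)}=K(q):=\max_{0\le s\le\ell}\frac{\phi(s)}{\phi(0)+ms^2/2}.
\]
Moreover, with $\omega=\sqrt{1-2/e}$,
\[
\sup_{q>1}K(q)=K:=\max_{0\le x\le1}\frac{e^x}{1+ex^2/2}=\frac{e^{-\omega}}{1-\omega}=1.2307\ldots
\]
\end{theorem}

\begin{theorem}\label{t:sets}
Let $\mu>0$ and $0<x^*<c<\beta$. Let $F$ be a closed set that is the closure of its interior and satisfies $[c,\infty)\subset F\subset(x^*,\infty)$. Then there is a yield, with the given $x^*$, such that
\[
\{y>0:V'(y)=\eta(y)\}=F,\qquad \bL V<0\text{ in the interior of }F .
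\]
If $F$ has finitely many components, the policy with action region $F$ is optimal and no other band policy is. If $F$ has infinitely many, no policy with finitely many bands is optimal.
\end{theorem}

In particular, all yields with a given $x^*$ admit an optimal barrier if and only if $x^*\ge\beta$.

\begin{theorem}\label{t:n}
For all parameters, every yield and every $n\ge1$, some policy with at most $n$ bands has value at least $(1-9n^{-2})V(x)$ for all $x$. If $\mu>0$, there is $c_q>0$ with the following property. For each $n$ there is a yield for which every policy with at most $n$ bands has value less than $(1-c_qn^{-2})V(x)$ for some $x$.
\end{theorem}

\section{Verification and the construction of the value function}\label{s:value}

Call $U\ge0$ a \emph{supersolution} if $U'$ is bounded and locally Lipschitz on $[0,\infty)$, $U'(0)=0$, $U'\ge\eta$, and $\bL U\le0$ almost everywhere.

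\begin{lemma}\label{l:ver}
\emph{(i)} Every supersolution $U$ satisfies $U\ge V$.

\emph{(ii)} Suppose in addition that $U'(b)=\eta(b)$ and $\bL U=0$ on $(0,b)$ for some $b>0$. Suppose also that the components of $\{y>b:U'(y)>\eta(y)\}$, called \emph{gaps}, are bounded and that $\bL U=0$ on each of them. Let $v$ be the value of the policy whose action region is $[b,\infty)$ with a finite family $\mathcal G$ of gaps removed. Then
\begin{equation}\label{eq:prune}
U(x)-v(x)\le\sum_{G\notin\mathcal G}\int_{G\cap[0,x]}(U'-\eta),
\end{equation}
where the sum runs over the remaining gaps. Consequently $U=V$.
\end{lemma}

\begin{proof}
As in \cite[\S3]{Jon23}, apply the It\^o--Meyer formula \cite[Chapter IV]{Pro05} to $e^{-rt}U(X_t)$. The integral against $L$ vanishes because $U'(0)=0$, and the stochastic integral is a martingale because $U'$ is bounded. Also $e^{-rt}\E_xU(X_t)\to0$, since $U$ grows at most linearly and $X$ is dominated by the uncontrolled reflected process. Monotone convergence gives
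\[
U(x)-V_\xi(x)=\E_x\int_0^\infty e^{-rt}(-\bL U)(X_t)\,dt+\E_x\int e^{-rt}(U'-\eta)(X_t)\circ d\xi_t .
\]
Both terms are non-negative, which proves (i).

For the policy in (ii) the first term is zero, and $\xi^c$ acts only at points where $U'=\eta$. The jumps cross non-overlapping intervals, all contained in $[0,x]$ and in the action region. This gives \eqref{eq:prune}. Its right side tends to zero as $\mathcal G$ exhausts the gaps.
\end{proof}

We next build $V$ from left to right, in the spirit of the recursive construction of dividend bands in \cite{APP15}. A differential equation replaces the recursion, since gaps may accumulate.

\begin{lemma}\label{l:V}
The value function satisfies the hypotheses of Lemma~\ref{l:ver}\,\emph{(ii)} with $b=b^*$, and $V=A\phi$ on $[0,b^*]$.
\end{lemma}

\begin{proof}
The solution of $\bL u=0$ with value $v$ and slope $p$ at $y$ has
\[
u'(y+z)=\frac{qv\psi(z)+p\psi'(z)}{1+q}.
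\]
The least $p$ for which $u'\ge\eta$ on $[y,\infty)$ is therefore
\[
P(y,v)=\sup_{z\ge0}\frac{(1+q)\eta(y+z)-qv\psi(z)}{\psi'(z)} .
\]
The function $P$ is continuous, and it is $q$-Lipschitz in $v$. For $v>0$ we have $\eta(y)\le P\le(1+q)\sup\eta$, and the supremum is attained because the quotient tends to $-qv<0$ as $z\to\infty$. Let $U$ solve
\[
U'=P(y,U),\qquad U(0)=A\phi(0).
\]
Since $A\psi\ge\eta$ with equality at $b^*$, the function $A\phi$ solves this equation on $[0,b^*]$. So $U=A\phi$ there.

Let $U_y$ be the solution of $\bL u=0$ with the same value and slope as $U$ at $y$. Then $U_y'\ge\eta$ on $[y,\infty)$, so $U_y'(z)\ge P(z,U_y(z))$ for $z\ge y$. By comparison, $U\le U_y$ on $[y,\infty)$. The Lipschitz bound on $P$ now gives $U'+qU\le U_y'+qU_y$ there. As $e^{-z}(U_y'+qU_y)(z)$ is constant, $e^{-z}(U'+qU)(z)$ is non-increasing. This says that $\bL U\le0$ in the sense of distributions.

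If $U'(y)>\eta(y)$, then $U_y'(\lambda)=\eta(\lambda)$ for some $\lambda>y$. In that case $U_y'=P(\cdot,U_y)$ on $[y,\lambda]$, and hence $U=U_y$ on $[y,\lambda]$. Thus the gaps are bounded and $\bL U=0$ on them.

Finally, $U''=qU-(q-1)U'$ on the gaps, while elsewhere on $[b^*,\infty)$ the continuous function $U'$ equals $\eta$, which is Lipschitz there. So $U'$ is locally Lipschitz, and Lemma~\ref{l:ver} gives $U=V$.
\end{proof}

\section{Comparing the value function with a barrier policy}\label{s:barrier}

High barriers can be handled directly. As in Loeffen's criterion for dividend barriers \cite{Loe08}, what matters is the shape of $\psi$ beyond the barrier.

\begin{lemma}\label{l:high}
Let $b\ge\beta$ and $a=\eta(b)/\psi(b)>0$. If $\eta\le a\psi$ on $[b,\infty)$, then $V\le(A/a)V_b$.
\end{lemma}

\begin{proof}
For almost every $y>b$ we have $\eta'(y)\le\eta'(b+)\le a\psi'(b)$. Subtracting the identity $\bL(a\phi)(b)=0$ gives
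\[
\bL V_b(y)\le\int_b^y\bigl((q-1)\eta'-q\eta\bigr).
\]
The integrand is non-positive if $q\le1$. If $q>1$, it is at most
\[
a\bigl((q-1)\psi'(b)-q\psi(b)\bigr)=-a\psi''(b)\le0 .
\]
The derivative of $(A/a)V_b$ equals $A\psi\ge\eta$ on $[0,b]$ and $(A/a)\eta\ge\eta$ afterwards. Hence $(A/a)V_b$ is a supersolution.
\end{proof}

Taking $b=b^*$ proves the first assertion of Theorem~\ref{t:classical}. In the rest of this section we assume that $b^*<\beta$, so that $q>1$, and we write $S=V_{b^*}$.

The derivative $S'$ equals $A\psi$ on $[0,b^*]$ and $\eta$ afterwards, and $\eta'(b^*+)\le A\psi'(b^*)$. It follows that
\begin{equation}\label{eq:concave}
S'\text{ is concave on }[0,\infty),\qquad S'(0)=0,\qquad S(0)=A\phi(0).
\end{equation}
Outside the gaps $V'=S'$, so there $(V/S)'\le0$. Since $V(0)=S(0)$,
\begin{equation}\label{eq:ingap}
\text{if $V/S$ exceeds a number $C\ge1$ anywhere, it does so in a gap.}
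\end{equation}

The next lemma is the main step. Put
\[
\Sigma(s,\tau)=\phi(0)+\frac{\psi(\tau)}{2\tau}\,s^2 .
\]

\begin{lemma}\label{l:virtual}
There are locally Lipschitz functions $s(\cdot)$ and $\alpha(\cdot)$ such that
\begin{equation}\label{eq:virtual}
V=\alpha\,\phi(s),\qquad V'=\alpha\,\psi(s),\qquad 0\le s(y)\le y .
\end{equation}
The function $\alpha$ is non-decreasing. On each gap, $\alpha$ is constant and $s'=1$. If $(\theta,\lambda)$ is a gap and $\tau=s(\lambda)$, then
\begin{itemize}
\item[(i)] $s$ is non-decreasing on $[0,\lambda]$;
\item[(ii)] $0<\tau\le\lambda\le\ell$;
\item[(iii)] $S(x)\ge\alpha(x)\,\Sigma(s(x),\tau)$ for $x\in[\theta,\lambda]$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $e^{(q-1)y}(V'\phi-V\psi)$ vanishes at $0$ and has derivative $e^{(q-1)y}\phi\,\bL V\le0$. So $0\le V'/V\le\psi/\phi$. We may therefore define $s(y)\in[0,y]$ by $(\psi/\phi)(s(y))=V'(y)/V(y)$, and set $\alpha=V/\phi(s)$. Differentiating \eqref{eq:virtual} gives, almost everywhere,
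\[
\alpha'\phi(s)=\alpha\psi(s)(1-s'),\qquad
\bL V=-\alpha\,(1-s')\,\phi(s)\,(\psi/\phi)'(s).
\]
Hence $s'\le1$ and $\alpha'\ge0$, with equality wherever $\bL V=0$.

(i) We have $s'=1$ on $(0,b^*)$ and on the gaps. At almost every other point $y<\lambda$ we have $y\le\theta$, $V'(y)=\eta(y)$ and $V''(y)=\eta'(y)$. On $(\theta,\lambda)$,
\[
V''=\alpha\psi'(s)\ge V'\ge\eta(\theta),
\]
and $V'=\eta$ at both endpoints. Concavity of $\eta$ therefore gives
\[
V''(y)\ge\frac{\eta(\lambda)-\eta(\theta)}{\lambda-\theta}
=\frac1{\lambda-\theta}\int_\theta^\lambda V''\ge\eta(\theta)\ge V'(y).
\]
Since $V\ge V'$, it follows that $(V'/V)'(y)\ge0$, that is, $s'(y)\ge0$.

(ii) Clearly $\tau>0$. The function $V'-\eta$ is positive on the gap and zero at $\lambda$. Together with \eqref{eq:concave}, this gives
\[
V''(\lambda-)\le\eta'(\lambda-)\le\eta(\lambda)/\lambda ,
\]
which means that $\lambda\psi'(\tau)\le\psi(\tau)$. As $\tau\le\lambda$, we get $\tau\psi'(\tau)\le\psi(\tau)$, and so $\tau\le\ell$. Then $\lambda\le(\psi/\psi')(\tau)\le(\psi/\psi')(\ell)=\ell$.

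(iii) Let $h(u)=\psi(u)-u\psi(\tau)/\tau$. By (ii), $h\ge0$ on $[0,\tau]$. Consider any gap contained in $[0,\lambda]$. At its endpoints,
\[
\eta=\alpha\psi(s)\ge\alpha s\,\psi(\tau)/\tau .
\]
The left side is concave on the gap and the right side is affine, so $\eta\ge\alpha s\,\psi(\tau)/\tau$ throughout the gap. Thus $(V-S)'\le\alpha h(s)s'$ there. By (i), the same holds almost everywhere on the rest of $[0,\lambda]$, where $(V-S)'=0$. Since $\alpha$ is non-decreasing,
\[
V(x)-S(x)\le\alpha(x)\int_0^{s(x)}h=\alpha(x)\bigl(\phi(s(x))-\Sigma(s(x),\tau)\bigr).\qedhere
\]
\end{proof}

It remains to estimate $\phi/\Sigma$. Let
\[
T(z)=\frac z2(1+e^{-z})-(1-e^{-z})
\]
be the error of the trapezoidal rule for $e^{-y}$ on $[0,z]$. It is increasing, and $T(z)\le\min\{z^3/12,\,z/2\}$.

\begin{lemma}\label{l:elem}
Let $q>1$ and $0<s\le\tau\le1$, and write $\Sigma=\Sigma(s,\tau)$. Then
\begin{itemize}
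\item[(i)] $\phi(s)\le K\Sigma$;
\item[(ii)] $\phi(s)/\Sigma\le1+T(q\tau)/(q+1)$;
\item[(iii)] if $\phi(s)>k\Sigma$, then $qs>1.8$, $q>4.5$ and $\tau>\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z=qs$. From $e^\tau/\tau\ge e$ and $s\le\tau$ we get $s^2\psi(\tau)/\tau\ge es^2-se^{-z}$. Hence, for any $C>0$,
\begin{equation}\label{eq:DM}
C\Sigma-\phi(s)\ge D_C(s)+M_C(z)/q,
\end{equation}
where
\[
D_C(s)=C(1+es^2/2)-e^s,\qquad M_C(z)=C-(1+Cz/2)e^{-z}.
\]

(i) We have $D_K\ge0$ on $[0,1]$ by the definition of $K$, and $M_K\ge K-1>0$ because $K<2$.

(ii) The difference $\phi(s)-\Sigma$ is the integral over $[0,s]$ of $\psi$ minus its chord on $[0,\tau]$. The convex term $e^y$ contributes a non-positive amount, and the concave term $-e^{-qy}$ contributes at most $T(q\tau)/q$. Now divide by $\Sigma\ge(q+1)/q$.

(iii) By \eqref{eq:k}, $D_k\ge k-k^2>-0.145$. The bound $e^s\le1+s+(e-2)s^2$ also gives
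\[
D_k(s)\ge0.127-s+0.81s^2\ge-0.36s .
\]
Next, $1+kz/2\le e^{kz/2}$ gives $M_k(z)\ge1.127-e^{-0.436z}$. This lower bound is concave and increasing. It is positive at $0$, and at $z=1.8$ it exceeds $0.67>0.36\cdot1.8$.

If $z\le1.8$, it follows that $qD_k+M_k\ge M_k-0.36z>0$. If $z\ge1.8$ and $q\le4.5$, then $qD_k+M_k>0.67-4.5\cdot0.145>0$. By \eqref{eq:DM}, the hypothesis therefore forces $z>1.8$ and $q>4.5$.

For such $q$, the number $j=q\beta/2=\log q-(\log q)/(q+1)$ exceeds $1.23$. So
\[
T(q\beta)=j-1+(1+j)e^{-2j}<j-0.8 .
\]
If $q\le16$, we use $\log q\le q/8+1.08$ and $(\log q)/(q+1)>0.16$. If $q\ge16$, we use $\log q\le q/16+1.78$. In both cases $T(q\beta)<(q+1)/8$. Were $\tau\le\beta$, part (ii) would give $\phi(s)/\Sigma<9/8<k$.
\end{proof}

\section{Completing the proofs of Theorems \ref{t:main} and \ref{t:classical}}\label{s:complete}

\subsection{The guarantees}
We may assume that $b^*<\beta$, since otherwise the classical barrier is optimal. For $x$ in a gap, Lemma~\ref{l:virtual} gives
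\begin{equation}\label{eq:ratio}
\frac{V(x)}{S(x)}\le\frac{\phi(s)}{\Sigma(s,\tau)},\qquad 0<s=s(x)\le\tau\le\ell .
\end{equation}
As $\psi(\tau)/\tau\ge m$, the right side is at most $K(q)$. By \eqref{eq:ingap}, $V\le K(q)S$ everywhere. Lemma~\ref{l:elem}\,(i) with $\tau=\ell$ shows that $K(q)\le K$. These are the upper bounds in Theorem~\ref{t:classical}.

We turn to Theorem~\ref{t:main}. If $b^\dagger\ge\beta$, Lemma~\ref{l:high} applies with $a=A/k$ and gives $V\le kV_{b^\dagger}$. Suppose instead that $b^\dagger<\beta$, so that
\begin{equation}\label{eq:low}
\eta<(A/k)\psi\quad\text{on }[\beta,\infty).
\end{equation}
We must show that $V\le kS$. If this fails, then $V(x)>kS(x)$ for some $x$ in a gap $(\theta,\lambda)$. By \eqref{eq:ratio} and Lemma~\ref{l:elem}\,(iii), we have $qs>1.8$, $q>4.5$ and $\lambda\ge\tau>\beta$. Put
\[
a=\eta(\lambda)e^{-\lambda},\qquad \delta=e^{-(1+q)\tau}.
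\]
Then $A>ka$ by \eqref{eq:low}, and $\delta<q^{-2}$ because $\tau>\beta$.

By \eqref{eq:concave}, $S'(y)\ge y\eta(\lambda)/\lambda\ge aey$ on $[0,\lambda]$. Since $x<1$, the definition \eqref{eq:k} of $k$ gives
\begin{equation}\label{eq:Slow}
kS(x)\ge a\Bigl(k^2+\frac{k^2}q+\frac{ke}2x^2\Bigr)\ge a\Bigl(e^x+\frac{k^2}{q}\Bigr).
\end{equation}
On the other hand, $\eta(\lambda)=\alpha e^\tau(1-\delta)$ and $x-s=\lambda-\tau$. Therefore
\begin{equation}\label{eq:Vexact}
V(x)=\alpha\phi(s)=ae^x\,\frac{1+e^{-(1+q)s}/q}{1-\delta}.
\end{equation}
It follows that
\[
V(x)-ae^x=\frac{ae^x}q\cdot\frac{e^{-(1+q)s}+q\delta}{1-\delta}
\le\frac{ae}{q}\cdot\frac{e^{-1.8}+4.5^{-1}}{1-4.5^{-2}}<\frac{1.2\,a}{q}.
\]
As $k^2>1.2$, comparison with \eqref{eq:Slow} gives $V(x)<kS(x)$, a contradiction.

\subsection{Sharpness}
Fix $q>1$ and a number $A>1$. For small $\varepsilon>0$, let $\eta_\varepsilon$ be zero on $[0,\varepsilon/2]$, constant on $[\ell,\infty)$, and piecewise linear in between, with vertices
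\[
(\varepsilon/2,\,0),\qquad(\varepsilon,\,A\psi(\varepsilon)),\qquad(\ell,\,\psi(\ell)).
\]
As $\varepsilon\to0$, the two slopes tend to $2A(1+q)>e$ and to $m<e$. So $\eta_\varepsilon$ is a yield, and
\begin{equation}\label{eq:etaeps}
\eta_\varepsilon(y)\le my+A\psi(\varepsilon)\le\psi(y)+A\psi(\varepsilon).
\end{equation}

For small $\varepsilon$, the ratio $\eta_\varepsilon/\psi$ has maximum $A$, attained only at $\varepsilon$. Indeed, $A\psi-\eta_\varepsilon$ is positive on $[\beta,\infty)$ by \eqref{eq:etaeps}. It is concave on each of $[\varepsilon/2,\varepsilon]$ and $[\varepsilon,\beta]$, zero at $\varepsilon$, and positive at the other two endpoints.

Fix $x\in(0,\ell]$. The barrier at $\ell$ shows that $V(x)\ge\phi(x)$. For barriers $b=O(\varepsilon)$, \eqref{eq:Vb} and \eqref{eq:etaeps} give
\begin{equation}\label{eq:smallb}
V_b(x)\le A\phi(0)+mx^2/2+o(1)\qquad(\varepsilon\to0).
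\end{equation}
Take $b=b^*=\varepsilon$, let $\varepsilon\to0$, and then let $A\downarrow1$. This shows that $K(q)$ cannot be lowered.

By \eqref{eq:ell}, $\ell=(1-d)/(1+qd)$ with $d=e^{-(1+q)\ell}<q^{-2}$. Hence $\ell\to1$ as $q\to\infty$. Since also $\phi(x)\to e^x$ and $m<e$, we get $\liminf_{q\to\infty}K(q)\ge K$. Theorem~\ref{t:classical} is proved.

Finally, let $1<k'<k$, and let $x_0\in(0,1)$ be the maximizer in \eqref{eq:k}, so that $e^{x_0}=k(k+ex_0^2/2)$. Choose $q$ so large that
\[
\ell>x_0,\qquad \phi(x_0)>k'\bigl(k\phi(0)+mx_0^2/2\bigr),
\]
and take $A=k$. Then $V(0)=k\phi(0)$. A barrier with $V_b(0)\ge V(0)/k'$ must have $\eta_\varepsilon(b)/\psi(b)\ge k/k'>1$. By \eqref{eq:etaeps}, this forces $b\le C\varepsilon$ with $C$ independent of $\varepsilon$. For small $\varepsilon$, \eqref{eq:smallb} then gives $V_b(x_0)<V(x_0)/k'$. So every barrier fails at $0$ or at $x_0$, and Theorem~\ref{t:main} is proved.

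\section{Policies with many bands}\label{s:bands}

\begin{proof}[Proof of Theorem~\ref{t:sets}]
We construct the value function first and the yield afterwards. Fix $c'\in(c,\beta)$. For $\delta>0$, let $U$ solve
\[
\bL U=-\delta\operatorname{dist}(\cdot,F^c)\ \text{ on }[0,c'],\qquad U(0)=\phi(0),\quad U'(0)=0 .
\]
The distance function is $1$-Lipschitz. So, uniformly in $F$, we have $U=\phi+O(\delta)$ in $C^2[0,c']$ and $U'''=\psi''+O(\delta)$ almost everywhere. Since $\psi''\le\psi''(c')<0$ on $[0,c']$, we can fix $\delta,c_1>0$, independent of $F$, such that
\begin{equation}\label{eq:strict}
U''>0\quad\text{and}\quad U'''\le-c_1\qquad\text{a.e. on }[0,c'].
\end{equation}
Extend $U$ as a $C^2$ function by setting $U''(y)=U''(c')e^{-(q-1)(y-c')}$ for $y>c'$. Then $U'$ is bounded, increasing and concave, and $(\bL U)'=-qU'$ beyond $c'$. As $-\bL U(c')\ge\delta(c'-c)$, there is $c_2>0$, independent of $F$, with
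\begin{equation}\label{eq:far}
-\bL U\ge c_2U\quad\text{on }[c',\infty).
\end{equation}

Let $\eta$ be the continuous function that is zero on $[0,x^*]$, equals $U'$ on $F$, and is affine on each remaining interval. It interpolates a concave increasing function, with the first vertex lowered to $(x^*,0)$, so it is a yield. By \eqref{eq:strict}, $\eta<U'$ on $(0,\infty)\setminus F$. Lemma~\ref{l:ver}, with $b=\min F$, gives $U=V$. It also shows that the policy with action region $F$ is optimal when $F$ has finitely many components.

Conversely, suppose that a band policy with action region $\cA$ is optimal, so that $V$ satisfies \eqref{eq:band}. Then $V'=\eta$ on $\cA$, whence $\cA\subset F$. Also $\bL V=0$ off $\cA$, so $\cA$ contains the interior of $F$, and hence $F$ itself.
\end{proof}

\begin{remark}
In these examples $V$ is of class $C^2$ although the policy jumps from the top of each bounded band. So the failure of smooth fit found in \cite{Jon23} does not occur at every repelling boundary. The smooth fit equation $(\eta/\psi)'=0$ can also have arbitrarily many roots. To see this, take $\eta(y)=(\psi(y)-\delta\cos^2Ny)^+$ on $[0,c]$, with $N$ large and $\delta N^2$ small, and continue it as a constant. Every zero of $\cos Ny$ in $(0,c)$ is then a root.
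\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:n}]
\emph{The upper bound.} We may assume that $b^*<\beta$. By Lemma~\ref{l:virtual}, the map $s$ translates the gaps onto disjoint subintervals of $[0,1]$. To a gap $G$ with image $(s_-,s_+)$ assign the weight
\[
u_G=e^{-qs_-/3}-e^{-qs_+/3},
\]
so that $\sum_Gu_G\le1$. (Cube roots of curvature are used in the same way in the approximation of convex curves by polygons \cite{MV75}.)

Put $z=q(s_+-s_-)\le q$, and let $\alpha_G$ be the value of $\alpha$ on $G$. On $G$, the function $\eta$ lies above the chord of $V'$. Discarding the convex term of $\psi$ and using $1-e^{-z/3}\ge z/(3+z)$, we obtain
\[
\int_G(V'-\eta)\le\frac{\alpha_G}{q}\,e^{-qs_-}T(z)\le\frac{\alpha_G}q\,u_G^3\,(1+3/z)^3\,T(z).
\]
The factor $(1+3/z)^3T(z)$ is at most $18$ if $z\le3$, and at most $4z$ if $z\ge3$. In either case it is at most $9(q+1)=9q\phi(0)$. If $G$ meets $[0,x]$, then $\alpha_G\phi(0)\le V(x)$. So the integral is at most $9u_G^3V(x)$.

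Let $\mathcal G$ consist of $n-1$ gaps of largest weight, or of all gaps if there are fewer. Every other gap has $u_G\le1/n$. By \eqref{eq:prune}, the corresponding policy loses at most $9n^{-2}V(x)$.

\emph{The lower bound.} Fix $0<x^*<b<d<c<\beta$, depending only on $q$. Divide $[d,c]$ into $4n$ cells of equal length $2h$. Let $F$ be $[b,\infty)$ with the open left half of every cell removed, and take the yield constructed in the proof of Theorem~\ref{t:sets}. Put $\rho=-\bL V\ge0$. In each cell,
\begin{equation}\label{eq:cell}
\int_{\text{left half}}(V'-\eta)\ge\frac{c_1h^3}{12},\qquad
\int_{\text{right half}}\rho\ge\frac{\delta h^2}{4}.
\end{equation}

Let $v$ be the value of a policy with at most $n$ bands. Suppose that $g=V-v$ satisfies $0\le g\le\varepsilon V$ everywhere. We bound $\varepsilon$ from below, and may assume that $q\varepsilon\le c_2$.

Inside the action region of the policy, $g'=V'-\eta\ge0$. On a waiting interval with right endpoint $\lambda$, \eqref{eq:band} gives $\bL g=-\rho$ and $g'(\lambda-)\ge0$. For $y\le c$ in such an interval, it follows that
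\[
g'(y)\ge\int_y^\lambda e^{(q-1)(z-y)}\bigl(\rho(z)-qg(z)\bigr)\,dz\ge\int_y^{\lambda\wedge c'}\rho-C\varepsilon .
\]
Here the part of the integral beyond $c'$ is non-negative by \eqref{eq:far}, and $C$ does not depend on $n$.

At least $2n$ cells have no endpoint of a band in their interior. The interior of each such cell lies within one band or within one waiting interval. In both cases, \eqref{eq:cell} shows that the integral of $g'+C\varepsilon$ over the cell is at least $c_3h^3$, where $c_3=\min\{c_1/12,\delta/4\}$. On the other cells $g'+C\varepsilon\ge0$. Therefore
\[
\varepsilon V(c)\ge g(c)-g(d)\ge2nc_3h^3-C\varepsilon(c-d).
\]
Since $h=(c-d)/(8n)$ and $V(c)$ is bounded in $n$, this forces $\varepsilon>c_qn^{-2}$ for some $c_q>0$.
\end{proof}

\section{Final remarks on the worst case}\label{s:final}

For $\mu>0$, the level $\beta$ is the optimal dividend barrier for the same Brownian motion absorbed at the origin \cite{JS95}. Theorems~\ref{t:classical} and~\ref{t:sets} give it a second meaning: bands can be necessary precisely when extraction becomes profitable below that level.

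Jonsson interprets his band policy as a switch between a safe mode, which extracts near the origin, and a risky mode, which waits for a better yield. The yields $\eta_\varepsilon$ show these modes in their most extreme form. The barrier at $\varepsilon$ lives off the reflection and is best from an empty reservoir, while the barrier at $\ell$ is better from $x_0$. Equation \eqref{eq:k} says that, as $q\to\infty$, choosing the wrong one is equally costly in the two cases.

In this limit the loss comes from having to choose a mode before the initial state is known. Indeed, let $x$ lie in a gap $(\theta,\lambda)$. Then $V_\lambda(x)\ge\eta(\lambda)e^{x-\lambda}$. Together with \eqref{eq:ratio}, \eqref{eq:Vexact} and Lemma~\ref{l:elem}\,(ii), this gives
\[
\frac{V(x)}{V_\lambda(x)}\le\frac{1+1/q}{1-e^{-(1+q)\tau}},\qquad
\frac{V(x)}{V_{b^*}(x)}\le1+\frac\tau2 .
\]
According as $(1+q)\tau$ is above or below $\log(1+q)$, one of these two barriers is within a factor $1+O(q^{-1}\log q)$ of optimal at $x$. Theorem~\ref{t:main} remains a valid guarantee when the threshold may depend on the initial state, but we have not determined the sharp constant for that variant.

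\begin{thebibliography}{99}

\bibitem{Alv00} L.~H.~R. Alvarez. Singular stochastic control in the presence of a state-dependent yield structure. \emph{Stochastic Process. Appl.}, 86:323--343, 2000.

\bibitem{APP15} F.~Avram, Z.~Palmowski, and M.~R. Pistorius. On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function. \emph{Ann. Appl. Probab.}, 25:1868--1935, 2015.

\bibitem{AM05} P.~Azcue and N.~Muler. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance}, 15:261--308, 2005.

\bibitem{CY21} A.~Cohen and V.~R. Young. Optimal dividend problem: asymptotic analysis. \emph{SIAM J. Financial Math.}, 12:29--46, 2021.

\bibitem{Fer19} G.~Ferrari. On a class of singular stochastic control problems for reflected diffusions. \emph{J. Math. Anal. Appl.}, 473:952--979, 2019.

\bibitem{Ger69} H.~U. Gerber. Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \emph{Mitt. Verein. Schweiz. Versicherungsmath.}, 69:185--228, 1969.

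\bibitem{JJZ08} A.~Jack, T.~C. Johnson, and M.~Zervos. A singular control model with application to the goodwill problem. \emph{Stochastic Process. Appl.}, 118:2098--2124, 2008.

\bibitem{JS95} M.~Jeanblanc-Picqu\'e and A.~N. Shiryaev. Optimization of the flow of dividends. \emph{Russian Math. Surveys}, 50:257--277, 1995.

\bibitem{Jon23} A.~Jonsson. On optimal control of reflected diffusions. arXiv:2311.03241, 2023.

\bibitem{LLS03} J.~Liu, B.~Logan, E.~Shepp, L.~A. Shepp, N.~Zeitouni, and O.~Zeitouni. Optimal pumping may be anomalous. Manuscript, 2003, as cited in \cite{Jon23}.

\bibitem{Loe08} R.~L. Loeffen. On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.}, 18:1669--1680, 2008.

\bibitem{MV75} D.~E. McClure and R.~A. Vitale. Polygonal approximation of plane convex bodies. \emph{J. Math. Anal. Appl.}, 51:326--358, 1975.

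\bibitem{Pro05} P.~E. Protter. \emph{Stochastic Integration and Differential Equations}. Springer, second edition, 2005.

\bibitem{Saa26} H.~Saarinen. Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739, 2026.

\bibitem{SLG84} S.~E. Shreve, J.~P. Lehoczky, and D.~P. Gaver. Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM J. Control Optim.}, 22:55--75, 1984.

\bibitem{Zei04} N.~Zeitouni. Optimal extraction from a renewable groundwater aquifer with stochastic recharge. \emph{Water Resour. Res.}, 40, 2004.

\end{thebibliography}
\end{document}
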